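\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\ev}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\capa}{\mathrm{cap}_n}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Metastable exit times in the generalized Hopfield model:\\
a short proof by interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Shkolnikov's theorem on mean metastable exit times in
the generalized Hopfield model with finitely many finite-valued patterns. The
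prefactor in the original statement is not correct in general, and we prove a
corrected formula. The exponential rate requires only a positive barrier whose
top lies below the boundary values of the rate function. For the prefactor we
also assume that no other minimum has the same value as the initial one, and
that the relevant critical points are finitely many saddles, each with a
negative Hessian eigenvalue. The potential is only $C^2$, Hessians may be
singular, and the saddles may form any network. The lower bound on the capacity
comes from interpolating the equilibrium potential and applying the inequalities
of Jensen and Cauchy--Schwarz. It uses neither flows nor approximately harmonic
functions.
\end{abstract}

\section{Introduction}

Let $\xi_1,\dots,\xi_p$ be independent patterns, each with i.i.d.\ components
taking finitely many values in $[-1,1]$. Write $A$ for the support of the vector
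$\xi(i)=(\xi_1(i),\dots,\xi_p(i))$ and $q_a=\pp(\xi(i)=a)$. Given $\beta>0$ and a
$C^2$ function $v$, the generalized Hopfield model is the measure
$\mu_n=Z_n^{-1}e^{-\beta H_n}$ on $\{-1,1\}^n$, where
\[
H_n(\sigma)=-n\,v(\pi(\sigma)),\qquad
\pi(\sigma)=\frac1n\sum_{i=1}^n\sigma(i)\xi(i).
\]
Let $\Lambda_n$ be the range of the order parameter $\pi$ and $Q_n$ its law. Up
to an additive constant, the rate function of $Q_n$ is
\[
I=L^*-\beta v,\qquad L(\theta)=\sum_{a\in A}q_a\log\cosh(a\cdot\theta),
\]
with $L^*$ the Legendre transform of $L$. Fix a local minimum $m$ of $I$ which is
not global, and let $M$ be the set of local minima with a smaller value. Let $h$
be the infimum, over paths from $m$ to $M$, of the maximum of $I$ on the path.
Let $\Omega$ be the connected component of $m$ in $\{I\le h\}$.

\begin{assumption}\label{ass}
\emph{(a)} The set $K=\{I<\infty\}$ has non-empty interior, and
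$I(m)<h<\min_{\partial K}I$.

\emph{(b)} The set $\cZ$ of critical points $z\in\Omega$ with $I(z)=h$ is finite,
and $\nabla^2I(z)$ has a negative eigenvalue for each $z\in\cZ$.

\emph{(c)} No local minimum other than $m$ has the value $I(m)$.
\end{assumption}

\noindent\textbf{Remark.} This spells out Assumption 1.1 of \cite{S} for the
transition from $m$ to $M$. The negative eigenvalue at a saddle is part of the
definition of the prefactor in \cite[Section 2.2]{S}. Part (c) is how we read the
requirement there that the minima have different values; the last remark of
Section 3 says what remains without it. Zero eigenvalues are allowed at $m$ and
on $\cZ$.

\medskip
The spins follow the discrete time Metropolis dynamics: a uniformly chosen spin
is flipped with probability $e^{-\beta(\Delta H_n)_+}$, where $\Delta H_n$ is the
resulting change of energy. To specify where the chain starts and stops, call
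$x_n\in\Lambda_n$ a \emph{lattice approximation} of an interior point $x$ of $K$ if
\begin{equation}\label{approx}
x_n\to x\qquad\text{and}\qquad Q_n(x_n)=e^{-n(I(x)-\min I)+o(n)}.
\end{equation}
In \cite{S} the second property is taken for granted. We check in Section 2.1
that lattice approximations always exist, and that the second property follows
from the first when the pattern values are rational. Let $m_n$ be a lattice
approximation of $m$. Let $M_n\subset\Lambda_n\cap\{I<I(m)\}$ be sets which, for
each $x\in M$, eventually contain a lattice approximation of $x$.

The order parameter does not evolve as a Markov chain in general, so we extend
it. Let $n_a$ be the number of sites with $\xi(i)=a$. Almost surely
$n_a/n\to q_a$ for all $a$, and we fix any realization with this property. Put
\[
Y_a=\frac1{n_a}\sum_{i:\,\xi(i)=a}\sigma(i),\qquad
P_ny=\sum_{a\in A}\frac{n_a}{n}\,y_a\,a .
\]
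Then $\pi=P_nY$, and $Y$ takes values in the grid
$\widehat\Lambda_n\subset[-1,1]^A$ with mesh $2/n_a$ in direction $a$. From any
configuration with $Y=y$, the coordinate $y_a$ changes by $\pm2/n_a$ with
probability
\begin{equation}\label{rates}
\frac{n_a}{n}\,\frac{1\mp y_a}{2}\,
\exp\Big(-\beta n\big(v(P_ny)-v(P_ny\pm2a/n)\big)_+\Big).
\end{equation}
So $Y$ is a Markov chain. It is reversible for the unnormalized Gibbs weights
\[
w(y)=2^{-n}e^{\beta nv(P_ny)}\prod_{a\in A}\binom{n_a}{n_a(1+y_a)/2}.
\]
Let $S_n$ and $T_n$ be the sets of grid points with $P_ny=m_n$ and $P_ny\in M_n$,
respectively, and let $\tau_B$ be the first positive time in a set $B$. As in
\cite{S}, the initial law of $Y$ is the probability measure on $S_n$ given by
\[
\nu(y)\propto w(y)\,\pp^y(\tau_{T_n}<\tau_{S_n}).
\]
The spins may start from any law under which $Y$ has law $\nu$.

\begin{theorem}\label{main}
Under Assumption \ref{ass}(a), for almost every realization of the patterns and
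with $m_n$, $M_n$ as above,
\[
\ev^\nu[\tau_{\pi^{-1}(M_n)}]=\ev^\nu[\tau_{T_n}]
=c(n)\,e^{n(h-I(m))}\,(1+o(1)),\qquad \log c(n)=o(n).
\]
If (b) and (c) also hold, then $c(n)$ is given explicitly by Proposition
\ref{pref}.
\end{theorem}

Since $h=I(z)$ for $z\in\cZ$, this is Theorem 1.2 of Shkolnikov \cite{S}, with one
necessary change. The expression for $c(n)$ in \cite[Proposition 3.1]{S} is
false in general, as an example in Section 3 shows. Our formula replaces it and
covers the same features, namely several saddles and singular Hessians.

We use the potential theoretic method of Bovier, Eckhoff, Gayrard and Klein
\cite{BEGK1}. For an edge $e=\{y,y'\}$ of the grid, let $\gamma_e$ be $w(y)$ times
the probability of the step from $y$ to $y'$, and put
\[
\cE(f,g)=\sum_{e=\{y,y'\}}\gamma_e\,(f(y)-f(y'))(g(y)-g(y')).
\]
Call $f$ \emph{admissible} if $f=1$ on $S_n$ and $f=0$ on $T_n$. The capacity
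$\capa$ is the minimum of $\cE(f,f)$ over admissible $f$. As for any finite
irreducible reversible chain \cite[Chapter 7]{BdH}, the minimizer $\Phi$ takes
values in $[0,1]$, satisfies $\cE(\Phi,f)=\capa$ for every admissible $f$, and
\begin{equation}\label{time}
\ev^\nu[\tau_{T_n}]=\frac1{\capa}\sum_y w(y)\Phi(y).
\end{equation}
These are the only facts we take from the literature on metastability.

The difficult step in this method is the sharp lower bound on the capacity. For
diffusions, one keeps only the derivative in the unstable direction and solves a
one-dimensional problem on each line \cite{BEGK2}; see \cite{BG,AJV,AJ} for
degenerate saddles. On a grid, the unstable direction is usually not a direction
of the edges. Bianchi, Bovier and Ioffe \cite{BBI} and Landim, Misturini and
Tsunoda \cite{LMT} deal with this by constructing flows through non-degenerate
saddles. A quadratic instance of the present model, with one non-degenerate
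saddle, is treated in \cite{BdHM}. The route in \cite{S} is to estimate the
discrete Laplacian of a test function and then its distance from a harmonic
function.

Our observation is that the diffusion argument applies to the chain as it stands.
Near a critical point the conductances are almost constant on each cell of the
grid. Hence multilinear interpolation almost does not increase the energy, and
the interpolant can be differentiated in any direction. We work in neighborhoods
that do not depend on $n$ and expand only in the unstable direction, so
degeneracy in the other directions costs nothing. All pointwise estimates on
$\Phi$ come from the fact that no edge carries more than the total current. This
replaces the superharmonic functions of \cite{BBI,S}.

The ingredients are known. The interpolation inequality is standard for finite
elements, and the bound on the current is standard for electrical networks
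\cite{LP}. The Gaussian test profile and the rescaled Hessian are those of
\cite{BEGK2,BBI}, and the network of wells and saddles appears in \cite{LMT,AJ}.

Section 2 determines the capacity. Section 3 evaluates the sum in \eqref{time}
and deduces the theorem.

\section{Asymptotics of the capacity}

Assumption \ref{ass}(a) is in force from now on, and (b) is added in Sections 2.2
and 2.3. The letter $\epsilon$ denotes positive constants independent of $n$,
and $n$ is always large.

\subsection{The landscape of the extended order parameters}

Let $J(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)$ be the Legendre transform of
$\log\cosh$, and set
\[
F_n(y)=\sum_a\frac{n_a}{n}J(y_a)-\beta v(P_ny).
\]
Define $P$ and $F$ like $P_n$ and $F_n$, with $q_a$ in place of $n_a/n$. Then
$F_n\to F$ uniformly on the cube $[-1,1]^A$, and in $C^2$ on compact subsets of
its interior. Stirling's formula and \eqref{rates} give, uniformly over grid
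points $y$ and edges $e\ni y$,
\begin{equation}\label{ldp}
w(y)=e^{-nF(y)+o(n)},\qquad \gamma_e=e^{-nF(y)+o(n)}.
\end{equation}
The grid has polynomially many points, so sums over it do not affect exponential
rates.

Since $K$ has interior points, $A$ spans $\mathbb R^p$ and $\nabla^2L$ is positive
definite. For $x$ in the interior of $K$, the supremum defining $L^*(x)$ is
attained at the solution $\theta=\nabla L^*(x)$ of $\nabla L(\theta)=x$. Define
the \emph{lift} of $x$ by $\hat x_a=\tanh(a\cdot\theta)$. It is smooth in $x$, and
$P\hat x=x$. Summing Young's inequalities
$y_a\,a\cdot\theta-\log\cosh(a\cdot\theta)\le J(y_a)$ with weights $q_a$ gives
\begin{equation}\label{lift}
I(Py)\le F(y),
\end{equation}
and if $x=Py$ is interior, equality holds exactly for $y=\hat x$.

By \eqref{ldp} and \eqref{lift}, condition \eqref{approx} holds if and only if
$x_n=P_ny_n$ for some grid points $y_n\to\hat x$. (For the ``only if'' part, take
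the preimage of $x_n$ of largest weight.) So lattice approximations exist, and
\begin{equation}\label{near}
\operatorname{dist}(\hat m,S_n)\to0,\qquad
\operatorname{dist}(\hat x,T_n)\to0\quad\text{for } x\in M.
\end{equation}
If $A$ is rational, it generates a lattice. Two sequences in $\Lambda_n$ with
limit $x$ then differ by $\frac2n\sum_ak_aa$ with integers $k_a=o(n)$. Shifting
$y_n$ by $k_a$ steps in direction $a$ shows that every such sequence satisfies
\eqref{approx}.

Let $b<\min_{\partial K}I$, so that $\{I\le b\}$ is a compact subset of the
interior of $K$, and let $V$ be a component of $\{I<b\}$. The infimum of $I$ over
$V$ is attained at a local minimum. Therefore
\begin{equation}\label{alt}
V\text{ meets }M,\quad\text{or}\quad I\ge I(m)\text{ on }V.
\end{equation}
The set $\widehat V=\{y:F(y)<b,\ Py\in V\}$ is open in the cube. It is also
connected: $F$ is convex on the fibers of $P$, so each point of $\widehat V$ is
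joined to the lift of $V$ by a segment in $\widehat V$. The components of
$\{I<h\}$ are called \emph{wells}. By the definition of $h$, the well $W_0$
containing $m$ does not meet $M$.

\begin{lemma}\label{flat}
We have $\capa=e^{-nh+o(n)}$. Moreover, let $V$ be a component of $\{I<b\}$ with
$b\le h$, and let $U\subset\widehat V$ be compact. Then there are $\epsilon>0$ and
numbers $\Phi_V\in[0,1]$, depending on $n$, such that
\[
|\Phi-\Phi_V|\le e^{-n(h-b+\epsilon)}\quad\text{on }U\cap\widehat\Lambda_n,
\]
with $\Phi_V=1$ if $m\in V$ and $\Phi_V=0$ if $V$ meets $M$.
\end{lemma}

\begin{proof}
1) The function $\mathbf 1_{W_0}(P_ny)$ is admissible by \eqref{alt}. On an edge
where it jumps, $Py$ is within $o(1)$ of $\partial W_0\subset\{I=h\}$, so
$F(y)\ge h-o(1)$. Hence $\capa\le e^{-nh+o(n)}$.

2) Let $e=\{y,y'\}$ with $\Phi(y)>\Phi(y')$. The indicator $f$ of
$\{\Phi\ge\Phi(y)\}$ is admissible, and all terms of $\cE(\Phi,f)=\capa$ are
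non-negative. Thus
\begin{equation}\label{current}
\gamma_e\,|\Phi(y)-\Phi(y')|\le\capa .
\end{equation}

3) For the moment allow any $b<\min_{\partial K}I$. Enlarge $U$ to a connected
finite union of relatively open boxes with closure in $\widehat V$. Include
$\hat m$ if $m\in V$, and the lift of a point of $M\cap V$ if there is one. On
this set $F\le b-3\epsilon$ for some $\epsilon>0$, and its grid points form a
connected graph. Summing \eqref{current} along paths gives
\[
\operatorname{osc}_U\Phi\le\capa\,e^{n(b-2\epsilon)}.
\]
If $b>h$ and $m\in V$, then $V$ meets $M$, and the oscillation is $1$ by
\eqref{near}. Letting $b\downarrow h$ gives $\capa\ge e^{-nh-o(n)}$. If $b\le h$,
the same inequality, step 1 and \eqref{near} give the second assertion.
\end{proof}

Near critical points we need a sharper form of \eqref{ldp}. We use neighborhoods
of a small size $\delta$ independent of $n$. We write $o_\delta(1)$ for errors
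that tend to zero uniformly when first $n\to\infty$ and then $\delta\to0$. The
signs $\approx$ and $\sim$ mean equality up to a factor $1+o_\delta(1)$ and
$1+o(1)$, respectively. For a critical point $x$ of $I$, put
\[
k_n(x)=\prod_a\Big(\frac{nq_a}{2\pi(1-\hat x_a^2)}\Big)^{1/2},\qquad
D_a(x)=\frac{2(1-|\hat x_a|)}{q_a}.
\]
At such a point $\hat x_a=\tanh(\beta a\cdot\nabla v(x))$, which means
$\nabla F(\hat x)=0$. So if $R$ is a cell of the grid within distance $O(\delta)$
of $\hat x$, then $nF_n$ varies by $o_\delta(1)$ on $R$. The probability
\eqref{rates} of an upward step there is
\[
\approx q_a\,\frac{1-\hat x_a}{2}\,
\min\Big(1,\frac{1+\hat x_a}{1-\hat x_a}\Big)=q_a\,\frac{1-|\hat x_a|}{2}.
\]
By Stirling's formula, each vertex $y$ of $R$ and each edge $e$ of $R$ in
direction $a$ satisfy
\begin{equation}\label{local}
w(y)\approx k_n(x)\int_Re^{-nF_n},\qquad
\gamma_e\Big(\frac2{n_a}\Big)^2\approx\frac{k_n(x)D_a(x)}{n^2}\int_Re^{-nF_n}.
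\end{equation}
We write $\nabla_ef$ for the difference quotient of $f$ along $e$.

\subsection{The upper bound}

Let $z\in\cZ$ and $D=\operatorname{diag}(D_a(z))$. Since $I(x)=F(\hat x)$ and
$\nabla F(\hat z)=0$, a negative direction of $\nabla^2I(z)$ lifts to one of
$\nabla^2F(\hat z)$. So the smallest eigenvalue $-\lambda=-\lambda_z$ of
$D^{1/2}\nabla^2F(\hat z)D^{1/2}$ is negative. Let $u$ be a corresponding unit
eigenvector, and use the coordinates
\[
y=\hat z+D^{1/2}(su+t),\qquad s\in\mathbb R,\quad t\in u^\perp .
\]
Then $dy=\sqrt{\det D}\,ds\,dt$. At the origin, $\partial_s^2F=-\lambda$ and
$\nabla_t\partial_sF=0$.

Consider the cylinders $B_z=\{|s|\le\delta,\ |t|\le r\}$, where first $\delta$ and
then $r\in(0,\delta]$ are chosen small. They are disjoint, $I>I(m)$ on $PB_z$,
and $\partial_s^2F<0$ on $B_z$. On the two \emph{ends} $s=\pm\delta$ we have $F<h$
and $\pm\partial_sF<0$. Hence the maxima
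\[
G(t)=\max_{|s|\le\delta}F(s,t),\qquad G_n(t)=\max_{|s|\le\delta}F_n(s,t)
\]
are attained at unique interior points $s_\infty(t)$ and $s_n(t)$, and
$s_n\to s_\infty$ uniformly. Note that $G(0)=h$. The implicit function theorem
and Taylor's formula in $s$ give
\begin{equation}\label{ridge}
\nabla s_n=o_\delta(1),\qquad
F_n(s,t)=G_n(t)-(1+o_\delta(1))\,\frac\lambda2\,(s-s_n(t))^2\quad\text{on }B_z.
\end{equation}
By \eqref{lift}, $P$ maps each end into a well. Call these wells $z^+$ and $z^-$.
As $F$ decreases strictly from $s_\infty(t)$ towards either end,
\begin{equation}\label{slide}
y\in B_z,\quad F(y)\le h,\quad \pm(s-s_\infty(t))\ge0
\quad\Longrightarrow\quad Py\in\overline{z^\pm}.
\end{equation}
In particular $z\in\overline{z^\pm}\subset\Omega$. Call $z$ a \emph{gate} if
$z^+\ne z^-$.

\begin{lemma}\label{geom}
\emph{(i)} A function $\phi$ on the set of wells that vanishes on the wells
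outside $\Omega$ extends to a locally constant function on $\{I\le h\}$ with the
gates removed.

\emph{(ii)} If $z$ is a gate, then $G(t)>h$ for $0<|t|\le r$.
\end{lemma}

\begin{proof}
Near any $x\in\Omega$ which is not a gate, $\{I\le h\}$ lies in the closure of a
single well. This is clear if $I(x)<h$. It follows from the implicit function
theorem if $\nabla I(x)\neq0$, and from \eqref{slide}, applied to lifts, if
$x\in\cZ$. Give $x$ the value of that well, and put $\phi=0$ outside the closed
set $\Omega$. This proves (i).

For (ii), suppose $G(t)\le h$ and let $y$ have coordinates $(s_\infty(t),t)$. By
\eqref{slide}, $x=Py$ lies in the closures of two wells, so $x$ is a gate by the
first paragraph. Then $y=\hat x$ by \eqref{lift}. As the cylinders are disjoint,
$x=z$ and $t=0$.
\end{proof}

Define the conductance of a gate by
\begin{equation}\label{gate}
\cC_n(z)=\frac{k_n(z)\sqrt{\det D}}{n^2}\,\sqrt{\frac{n\lambda_z}{2\pi}}
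\int_{|t|\le r}e^{-nG_n(t)}\,dt .
\end{equation}
(If $|A|=1$, the integral means evaluation at $t=0$.) By Lemma \ref{geom}(ii) and
the uniform convergence $G_n\to G$, we have $\cC_n(z)=e^{-nh+o(n)}$. For the same
reason, another choice of $\delta$ and $r$ changes $\cC_n(z)$ only by a factor
$1+o(1)$. The latter is then also true of the effective conductance
\begin{equation}\label{net}
\cC_n=\min_\phi\sum_{z\text{ gate}}\cC_n(z)\,\big(\phi(z^+)-\phi(z^-)\big)^2 .
\end{equation}
Here $\phi$ ranges over the $[0,1]$-valued functions on the set of wells that
equal $1$ on $W_0$ and $0$ on every well meeting $M$. Only finitely many values of
$\phi$ enter the sum.

\begin{lemma}\label{upper}
Under Assumption \ref{ass}(a) and (b), $\capa\le(1+o(1))\,\cC_n$.
\end{lemma}

\begin{proof}
1) Take a minimizer $\phi$ in \eqref{net} that vanishes on the wells outside
$\Omega$. Extend it to $\{I\le h\}$ by Lemma \ref{geom}(i), with value $0$ at the
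gates. Extend it further to $\mathbb R^p$ by using the value at a nearest point
of $\{I\le h\}$. Fix a smooth non-decreasing function $\Psi$, equal to $0$ on
$(-\infty,-\rho]$ and to $1$ on $[\rho,\infty)$ for some $\rho>0$. On the cylinder
of a gate $z$, put
\[
f=\phi(z^-)+\big(\phi(z^+)-\phi(z^-)\big)\Psi(\zeta),\qquad
\zeta=\sqrt{n\lambda}\,(s-s_n(t)).
\]
Elsewhere put $f(y)=\phi(P_ny)$. The cylinders miss $S_n\cup T_n$, so $f$ is
admissible by \eqref{alt}.

2) Suppose $F(y^*)\le h$ and $y^*$ is not the lift of a gate. By \eqref{lift},
$Py^*$ lies in $\{I\le h\}$ and is not a gate. So $\phi(P_ny)=\phi(Py^*)$ for $y$
in a fixed neighborhood of $y^*$. If $y^*$ lies in the cylinder of a gate, then
$s\neq s_\infty(t)$ at $y^*$ by Lemma \ref{geom}(ii). In that case $\Psi(\zeta)$
is identically $0$ or $1$ near $y^*$, and by \eqref{slide} the formula on the
cylinder also gives the value $\phi(Py^*)$. Thus $f$ is constant near $y^*$. By
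compactness and \eqref{ldp}, the edges outside any fixed neighborhood of the
lifted gates contribute $O(e^{-n(h+\epsilon)})$ to $\cE(f,f)$. This is $o(\capa)$
by Lemma \ref{flat}.

3) Let $R\subset B_z$ be a cell and $e$ its edge in direction $a$ at the lowest
corner. On $R$, the function $\zeta$ varies by $O(n^{-1/2})$. Also
$\partial_as=u_aD_a^{-1/2}$. By \eqref{ridge} and the mean value theorem,
\[
\nabla_e\Psi(\zeta)=\sqrt{n\lambda}\,\big(u_aD_a^{-1/2}\,\Psi'(\zeta)+o_\delta(1)\big),
\]
where the right side may be evaluated at any point of $R$. The left side vanishes
unless $|\zeta|\le\rho+1$ on $R$, and then
$e^{-nF_n}\approx e^{-nG_n(t)+\zeta^2/2}$. Sum over $a$ and $R$, using
\eqref{local}, $|u|=1$ and $ds=d\zeta/\sqrt{n\lambda}$. The edges near $\hat z$
contribute at most
\[
(\alpha+o_\delta(1))\,\cC_n(z)\big(\phi(z^+)-\phi(z^-)\big)^2,\qquad
\alpha=\sqrt{2\pi}\int\Psi'(\zeta)^2e^{\zeta^2/2}\,d\zeta .
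\]
Letting $n\to\infty$ and then $\delta\to0$ gives $\capa\le(\alpha+o(1))\cC_n$.
Finally, $\alpha$ is arbitrarily close to $1$ when $\Psi'$ is a normalized smooth
truncation of the standard Gaussian density.
\end{proof}

\subsection{The matching lower bound}

\begin{theorem}\label{cap}
Under Assumption \ref{ass}(a) and (b), $\capa=(1+o(1))\,\cC_n$.
\end{theorem}

\begin{proof}
1) Extend $\Phi$ to the cube so that on each cell it is affine in each coordinate
separately. The extension is Lipschitz. Let $d=|A|$. On a cell $R$, the
derivative $\partial_a\Phi$ is a convex combination of the quotients
$\nabla_e\Phi$ over the $2^{d-1}$ edges of $R$ in direction $a$. Each coefficient
has mean $2^{1-d}$ over $R$. By Jensen's inequality,
\[
\frac1{|R|}\int_R(\partial_a\Phi)^2\le2^{1-d}\sum_e(\nabla_e\Phi)^2 .
\]
Let $\cE_z$ be the part of $\cE(\Phi,\Phi)$ carried by the edges of the cells that
meet $B_z$. Each edge belongs to at most $2^{d-1}$ of these cells, and on each of
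them $e^{-nF_n}$ is constant up to a factor $1+o_\delta(1)$. So \eqref{local} gives
\begin{equation}\label{jensen}
(1+o_\delta(1))\,\cE_z
\ge\frac{k_n(z)}{n^2}\int_{B_z}\sum_aD_a(\partial_a\Phi)^2e^{-nF_n}\,dy
\ge\frac{k_n(z)}{n^2}\int_{B_z}(\partial_s\Phi)^2e^{-nF_n}\,dy .
\end{equation}
The last step uses $\partial_s=\sum_au_aD_a^{1/2}\partial_a$ and $|u|=1$.

2) For each $t$, the Cauchy--Schwarz inequality gives
\[
\big(\Phi(\delta,t)-\Phi(-\delta,t)\big)^2\le
\int_{-\delta}^{\delta}(\partial_s\Phi)^2e^{-nF_n}\,ds
\int_{-\delta}^{\delta}e^{nF_n}\,ds .
\]
By \eqref{ridge}, the last integral is at most
$(1+o_\delta(1))\sqrt{2\pi/(n\lambda)}\,e^{nG_n(t)}$. For each well $W$ adjacent
to a gate, apply Lemma \ref{flat} with $b=h$ and with $U$ a compact neighborhood
of all the ends lying in $\widehat W$. It shows that the left side is at least
$(\Phi_{z^+}-\Phi_{z^-})^2-4e^{-\epsilon n}$. Integrating over $t$ and using
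\eqref{jensen}, we get
\[
(1+o_\delta(1))\,\cE_z\ge
\cC_n(z)\big((\Phi_{z^+}-\Phi_{z^-})^2-4e^{-\epsilon n}\big).
\]

3) Different gates use disjoint sets of edges, and the numbers $\Phi_W$ satisfy
the constraints in \eqref{net}. Summing over the gates gives
\[
(1+o_\delta(1))\,\capa\ge\cC_n-e^{-n(h+\epsilon)+o(n)}.
\]
The last term is $o(\capa)$ by Lemma \ref{flat}. Let $n\to\infty$, then
$\delta\to0$, and combine the result with Lemma \ref{upper}.
\end{proof}

\section{Proof of the main result}

Under Assumption \ref{ass}(c), $m$ is a strict local minimum of $I$. By
\eqref{lift}, $\hat m$ is then a strict local minimum of $F$. Hence, up to a factor
$1+o(1)$, the quantity
\begin{equation}\label{mass}
\cV_n(m)=k_n(m)\int_{|y-\hat m|\le\delta}e^{-nF_n(y)}\,dy
\end{equation}
does not depend on the small radius $\delta$.

\begin{prop}\label{pref}
Under Assumption \ref{ass}(a)--(c), the correction term in Theorem \ref{main} is
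\[
c(n)=\frac{e^{nI(m)}\,\cV_n(m)}{e^{nh}\,\cC_n},
\]
where $\cV_n(m)$ is given by \eqref{mass} and $\cC_n$ by \eqref{gate} and
\eqref{net}.
\end{prop}

\begin{proof}[Proof of Theorem \ref{main} and Proposition \ref{pref}]
1) The two hitting times in the theorem coincide because $\pi=P_nY$. It remains
to evaluate the sum in \eqref{time}. Call a point $y^*$ of the cube
\emph{negligible} if, for some $\epsilon>0$, we have
$w\Phi\le e^{-n(I(m)+\epsilon)}$ at the grid points of a fixed neighborhood of
$y^*$. By \eqref{ldp}, this holds if $F(y^*)>I(m)$.

Suppose $F(y^*)\le I(m)$. Put $\eta=(h-I(m))/4$ and $b=F(y^*)+\eta$, and let $V$ be
the component of $Py^*$ in $\{I<b\}$. If $V$ meets $M$, then \eqref{ldp} and Lemma
\ref{flat} give, near $y^*$,
\[
w\Phi\le e^{-n(F(y^*)-\eta)}\,e^{-n(h-b)}=e^{-n(I(m)+2\eta)},
\]
so $y^*$ is negligible. Otherwise $I\ge I(m)$ on $V$ by \eqref{alt}, and
\[
I(m)\le I(Py^*)\le F(y^*)\le I(m).
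\]
So every point that is not negligible is the lift of a local minimum of $I$ with
value $I(m)$.

2) By step 1, \eqref{ldp} and compactness, $\sum w\Phi\le e^{-nI(m)+o(n)}$. The
reverse inequality follows from \eqref{near}, since $\Phi=1$ on $S_n$. Together
with \eqref{time} and Lemma \ref{flat}, this proves the first assertion of
Theorem \ref{main}, using only Assumption \ref{ass}(a).

3) Under (c), every point except $\hat m$ is negligible. So the sum may be
restricted to $|y-\hat m|\le\delta$, where $\Phi\to1$ uniformly by Lemma
\ref{flat}. The cells whose lowest corner lies in this ball cover the ball of
radius $\delta/2$ and lie in the ball of radius $2\delta$. Hence \eqref{local}
gives $\sum w\Phi\approx\cV_n(m)$, and letting $\delta\to0$ gives
$\sum w\Phi\sim\cV_n(m)$. By \eqref{time} and Theorem \ref{cap},
$\ev^\nu[\tau_{T_n}]\sim\cV_n(m)/\cC_n$.
\end{proof}

\noindent\textbf{Remark (non-singular Hessians).} For a critical point $x$ of $I$,
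Sylvester's determinant identity gives
\[
\Delta(x):=\det\nabla^2F(\hat x)\prod_a\frac{1-\hat x_a^2}{q_a}
=\frac{\det\nabla^2I(x)}{\det\nabla^2L^*(x)}.
\]
Suppose that this is non-zero at $m$ and at the gates. Then $F_n$ has a unique
critical point near each of the corresponding lifts; denote its critical value by
$I_n(x)$. Laplace's method turns \eqref{mass} and \eqref{gate} into
\[
\cV_n(m)\sim\frac{e^{-nI_n(m)}}{\sqrt{\Delta(m)}},\qquad
\cC_n(z)\sim\frac{\lambda_z}{2\pi n}\,\frac{e^{-nI_n(z)}}{\sqrt{|\Delta(z)|}}.
\]
If every gate joins $W_0$ to a well meeting $M$, then $\cC_n=\sum_z\cC_n(z)$. For a
single gate we obtain the Eyring--Kramers formula
\[
\ev^\nu[\tau_{T_n}]\sim\frac{2\pi n}{\lambda_z}
\sqrt{\frac{|\Delta(z)|}{\Delta(m)}}\;e^{n(I_n(z)-I_n(m))}.
\]

\medskip
\noindent\textbf{Remark (the prefactor in \cite{S}).} Take $p=1$ and
$\xi_1\equiv1$, so that $F_n=I=J-\beta v$. Choose $v$ so that $I$ is a double well
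satisfying Assumption \ref{ass}, with $I''(z)<0$, $m=0$ and $I(x)=I(0)+x^4$ near
$0$. Adding a constant makes $v$ non-negative, as required in \cite{S}. Let $n$ be
even and $m_n=0$. Then $\cV_n(m)\asymp n^{1/4}e^{-nI(m)}$ and
$\cC_n\asymp n^{-1}e^{-nh}$, so $c(n)\asymp n^{5/4}$.

The expression in \cite[Proposition 3.1]{S} leaves out the zero eigenvalues. In
this example it consists of a factor $1/n$, the inverse square of a step length
of order $1/n$, and factors bounded away from zero and infinity. It is therefore
of order $n$ and cannot be correct. Our formula differs from it in two further
respects. The rate function of $Y$ is $F$, up to a constant, whereas \cite{S} uses
$I\circ P$, which ignores the entropy along the fibers. Also, \cite{S} adds the
contributions of all saddles, whereas \eqref{net} accounts for saddles in series.

\medskip
\noindent\textbf{Remark (minima of equal value).} Neither the first assertion of
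Theorem \ref{main} nor Theorem \ref{cap} uses Assumption \ref{ass}(c). Suppose that
(a) and (b) hold and that finitely many local minima $m'$, including $m$, have the
value $I(m)$. Step 3, applied at each of them, gives Proposition \ref{pref} with
$\cV_n(m)$ replaced by $\sum_{m'}\Phi_{m'}\cV_n(m')$. Here $\Phi_{m'}$ is the value
of $\Phi$ at a grid point nearest to the lift of $m'$. It tends to $1$ if
$m'\in W_0$; we do not evaluate it in general.

\end{document}
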